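# On the evaluation complexity of unscaled and weakly scaled first-order critical points in constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex constrained problems with Lipschitz continuous first derivatives and an objective that is bounded near the feasible set. Bounds on the corresponding constants are supposed known, but no constraint qualification is imposed. For $\theta\in[0,\frac12]$, a two-phase algorithm finds either an approximate infeasible critical point or an $\epsilon$-feasible point whose Lagrangian gradient has norm at most $\epsilon(1+\|y\|)^\theta$, where $y$ is the vector of multipliers. It uses no objective values, $O(\epsilon^{-1})$ constraint values, $O(\epsilon^{-3/2})$ Jacobians, $O(\epsilon^{-2})$ objective gradients and $O(\epsilon^{-3+2\theta})$ Jacobian-vector products. We also prove lower bounds for deterministic methods that start from a feasible point in unrestricted dimension. They show that $\theta=\frac12$ is the smallest exponent compatible with $O(\epsilon^{-2})$ evaluations in total. For $\theta=0$ and $\theta=\frac12$, they match the algorithm's trade-off between Jacobians and products.

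**Keywords:** evaluation complexity, constrained nonlinear optimization, scaled KKT conditions, lower bounds.

## 1 Introduction

Worst-case analysis asks how often the functions defining a problem must be evaluated before an approximate critical point is found. For unconstrained minimization with a Lipschitz continuous gradient, the answer is of order $\epsilon^{-2}$ (Carmon, Duchi, Hinder and Sidford, 2020). We study this question for the problem

$$\text{minimize } f(x)\quad\text{such that}\quad c(x)=0, \tag{1.1}$$

where $x\in\mathbb R^n$ and $c(x)\in\mathbb R^m$, and later for problems with inequalities. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Given $\epsilon\in(0,1]$ and an exponent $\theta\in[0,1]$, we seek $x$ and $y$ with

$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|g(x)+J(x)^Ty\|\le\epsilon\,(1+\|y\|)^\theta. \tag{1.2}$$

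A local method may fail to reach the feasible set. We therefore also accept a point $x$ and a unit vector $y$ with

$$\langle y,c(x)\rangle>\epsilon/5\quad\text{and}\quad\|J(x)^Ty\|+\|c(x)\|-\langle y,c(x)\rangle\le\epsilon. \tag{1.3}$$

Then $\|c(x)\|>\epsilon/5$, and no step of length at most one reduces the linearized violation by more than $\epsilon$. This is the infeasibility test of Cartis, Gould and Toint (2011).

Theorem 3.6 of that report states that $O(\epsilon^{-2})$ evaluations of $f$, $g$, $c$ and $J$ suffice for the unscaled test $\theta=0$. Its authors later found a supporting lemma to be false, and recovered the bound for a scaled test which corresponds to $\theta=1$ (Cartis, Gould and Toint, 2017). Li and Milz (2026) obtain the same order for a Fritz John residual under a feasibility-reduction condition. For $\theta=0$, Birgin, Gardenghi, Martínez, Santos and Toint (2016) give first-order bounds of order $\epsilon^{-3}$ or larger, depending on the treatment of degeneracy.

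These methods evaluate the whole Jacobian at every iteration. A *product* $J(x)s$ or $J(x)^Ty$ is often much cheaper. Automatic differentiation delivers it for a small multiple of the cost of $c(x)$, whereas assembling $J(x)$ may take $\min(m,n)$ products (Griewank and Walther, 2008). Penalty methods can work with products alone, but have larger bounds (Lin, Ma and Xu, 2019). We count each kind of evaluation separately and obtain the following orders, in which $N\ge1$ may be chosen freely.

| | $\theta$ | $f$ | $c$ | $g$ | $J$ | products |
|---|---|---|---|---|---|---|
| Cartis et al. (2011, 2017) | $1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | not used |
| Theorem 3.5 | $1/2$ | none | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $1+\epsilon^{-3/2}/N$ | $N\epsilon^{-2}$ |
| Theorem 3.5 | $0$ | none | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $1+\epsilon^{-3/2}/N$ | $N\epsilon^{-3}$ |

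The second row is an improvement even when products are unavailable. Computing them from $J$ gives $O(\epsilon^{-2})$ derivative evaluations, as before, but with a stronger test and only $O(\epsilon^{-1})$ function values. The third row recovers the unscaled conclusion of the 2011 theorem within its four original budgets, at the price of additional products. Our assumptions on the problem are no stronger than those of that theorem. Our algorithm, unlike theirs, needs bounds on the constants in these assumptions.

We also show that no deterministic method avoids $\Omega(\epsilon^{-3+2\theta})$ accesses to the constraints. Moreover, the trade-off between the last two columns is optimal for such methods, for $N\le\epsilon^{-1/2}$ in the second row and $N\le\epsilon^{-3/2}$ in the third.

Several ingredients come from earlier work. The two phases and the decreasing targets are due to Cartis et al. (2011), and our model is a variant of the regularized Gauss–Newton model of Nesterov (2007). Reuse of derivative matrices goes back to Shamanskii (1967). It is combined with exact adjoint products by Diehl, Walther, Bock and Kostina (2010), and analyzed for Hessians by Doikov, Chayti and Jaggi (2023) and for nonlinear equations by Liu, Luo and Lui (2024). Skipping objective gradients is the idea of gradient sliding (Lan, 2016). Gratton and Toint (2026) avoid objective values under a full-rank assumption.

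Separate evaluation counts have been studied for convex feasible sets by Hamaguchi, Marumo and Takeda (2026), and for gradients and Hessians by Adil, Bullins, Sidford and Zhang (2025) and Wu et al. (2026). Our lower bound uses the chain technique of Carmon et al. (2020), and stretches the chain with linear constraints as do Sun and Hong (2019) and Liu, Lin and Xu (2025). One Jacobian would reveal such constraints, so we switch them on gradually.

Section 2 describes the algorithm and Section 3 bounds its complexity. Inequalities are added in Section 4, the lower bounds are proved in Section 5, and Section 6 concludes.

## 2 The LSS Algorithm for the equality constrained problem

Both phases compute their steps in the same way. The data are a closed convex cone $\mathcal W$ with projection $P$, vectors $u$ and $h$, a matrix $A$ available through products, a stored approximation $B$ of $A$, and constants $L,N\ge1$. Put $\mu=\|Pu\|>0$ and $w_0=Pu/\mu$. For $s\in\mathbb R^n$ and $w\in\mathcal W$, let

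$$\Lambda_A(s,w)=\langle h,s\rangle+L\|s\|^2+\langle w,u+As\rangle+\tfrac\mu2(1-\|w\|^2).$$

Our criticality measure is

$$\chi(w)\stackrel{\rm def}{=}\mu-\min_s\Lambda_A(s,w)=\frac\mu2\|w-w_0\|^2+\langle w,Pu-u\rangle+\frac{\|h+A^Tw\|^2}{4L}. \tag{2.1}$$

All three terms are nonnegative on $\mathcal W$, because $u-Pu$ belongs to the polar cone. For $z=(s,w)$, define

$$Gz=\Big(\tfrac1{2L}(A-B)^Tw,\ -\tfrac1\mu(A-B)s\Big).$$

We apply the splitting method of Tseng (2000), treating $B$ implicitly and $A-B$ explicitly, and average its iterates as in Nemirovski (2004).

> **Algorithm 2.1: Computing a step**
>
> Set $\ell=\lceil9N\sqrt L\rceil$, $\lambda=6/\ell$ and $z_0=(0,w_0)$. For $j=0,\dots,\ell-1$:
>
> 1. Set $(\hat s,\hat w)=z_j-\lambda Gz_j$.
> 2. Let $\tilde z_j$ be the saddle point on $\mathbb R^n\times\mathcal W$ of $\Lambda_B(s,w)+\frac L\lambda\|s-\hat s\|^2-\frac\mu{2\lambda}\|w-\hat w\|^2$.
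> 3. Set $z_{j+1}=\tilde z_j-\lambda(G\tilde z_j-Gz_j)$.
>
> Return $(s,w)=\frac1\ell\sum_j\tilde z_j$ and $\chi=\chi(w)$.

For the cones used below, Step 2 is a convex quadratic program in stored data and requires no evaluations.

The Lazy Short-Step (LSS) Algorithm keeps an old Jacobian $\bar J=J(x_J)$, an old gradient $\bar g=g(x_g)$, and an estimate $\hat c$ of $c(x)$ with error bound $\delta$. In Phase 2 it also keeps an estimate $F$ of the change in $f$. The permitted violation $\epsilon/2-\nu F$ grows slowly as $F$ decreases. This gives the objective a weight of at least $\nu$ in every step, and so bounds the multipliers.

> **Algorithm 2.2: The LSS algorithm**
>
> Let $x_0$, $\epsilon\in(0,1]$, $\theta\in[0,\frac12]$ and $N,L,\Gamma\ge1$ be given. Set $\nu=\epsilon/(16\Gamma)$, $\omega=\epsilon^2\nu^{1-2\theta}$, $x=x_J=x_0$, $\bar J=J(x_0)$, $\hat c=c(x_0)$ and $\delta=0$.
>
> To *move by $s$* means the following.
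>
> - Replace $\hat c$ by $\hat c+J(x)s$, $\delta$ by $\delta+\frac L2\|s\|^2$, and then $x$ by $x+s$.
> - If $\delta>\epsilon/8$, set $\hat c=c(x)$ and $\delta=0$.
> - If $\|x-x_J\|>N\sqrt\epsilon$, set $x_J=x$ and $\bar J=J(x)$.
>
> **Phase 1.** While $\|\hat c\|+\delta>\epsilon/2$:
>
> 1. Call Algorithm 2.1 with $\mathcal W=\mathbb R^m$, $u=\hat c$, $h=0$, $A=J(x)$ and $B=\bar J$.
> 2. If $200L\chi\le\epsilon^2$, return $x$ and $y=w/\|w\|$. Otherwise move by $s$.
>
> **Phase 2.** Set $x_1=x_g=x$, $\bar g=g(x)$ and $F=0$. Repeat:
>
> 1. Set $\mu=\epsilon/2-\nu F-\delta$ and $a=\sqrt{\mu^2-\|\hat c\|^2}$.
> 2. Call Algorithm 2.1 with $\mathcal W=\mathbb R_+\times\mathbb R^m$, $u=(a,\hat c)$, $h=\nu\bar g$, $A=\binom{\bar g^T}{J(x)}$ and $B=\binom{\bar g^T}{\bar J}$. Write $w=(w^f,w^c)$ and $\pi=\nu+w^f$.
> 3. If $200L\chi\le\epsilon^2\pi^2+\omega\pi$, return $x$ and $y=w^c/\pi$.
> 4. Add $\langle\bar g,s\rangle$ to $F$ and move by $s$. If now $\|x-x_g\|>\epsilon/(1000L)$, set $x_g=x$ and $\bar g=g(x)$.

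The quantity $t=F-a$ plays the part of a target for $F$, and we use it to measure progress.

## 3 Complexity of the LSS Algorithm for the equality constrained problem

Let $\mathcal C_\epsilon=\{x:\|c(x)\|\le\epsilon\}$. The following assumptions hold throughout this section.

**A.1:** $c$ is of class $C^1$ on $\mathbb R^n$, and $f$ is of class $C^1$ on an open set containing $\mathcal C_\epsilon$.

**A.2:** $J$ is $L_J$-Lipschitz on $\mathbb R^n$, $g$ is $L_g$-Lipschitz on $\mathcal C_\epsilon$, and $L\ge\max(1,L_J,4L_g)$.

**A.3:** $f\ge f_{\rm low}$ on $\mathcal C_\epsilon$. In addition, either $f\le f_{\rm low}+\Gamma$ on $\mathcal C_\epsilon$, or $c(x_0)=0$ and $f(x_0)\le f_{\rm low}+\Gamma$.

Either form of A.3 gives $f(x)-f(x_1)\ge-\Gamma$ on $\mathcal C_\epsilon$. We begin with the step computation.

**Lemma 3.1** *If $\mu\ge\epsilon/4$ and $\|A-B\|\le LN\sqrt\epsilon$, then the output of Algorithm 2.1 satisfies $w\in\mathcal W$,*

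$$\langle h,s\rangle+\|P(u+As)\|+L\|s\|^2\le\mu-\chi/2, \tag{3.1}$$

$$\|P(u+As)-\mu w\|^2\le\mu\chi\quad\text{and}\quad L\|s\|^2\le3\chi. \tag{3.2}$$

**Proof.** Use the norm $\|(s,w)\|_*^2=2L\|s\|^2+\mu\|w\|^2$ and its inner product. The operator norm of $G$ is then at most $\|A-B\|/\sqrt{2L\mu}\le N\sqrt{2L}\le1/\lambda$.

Fix $z'=(s',w')\in\mathbb R^n\times\mathcal W$ and write $\tilde z_j=(\tilde s,\tilde w)$. The optimality conditions of Step 2 give

$$\Lambda_B(\tilde s,w')-\Lambda_B(s',\tilde w)\le\lambda^{-1}\langle z_j-\lambda Gz_j-\tilde z_j,\ \tilde z_j-z'\rangle_*.$$

Replacing $B$ by $A$ adds $\langle G\tilde z_j,\tilde z_j-z'\rangle_*$ to the left side. Hence

$$\begin{aligned}2\lambda[\Lambda_A(\tilde s,w')-\Lambda_A(s',\tilde w)]&\le2\langle z_j-z_{j+1},\tilde z_j-z'\rangle_*\\&=\|z_j-z'\|_*^2-\|z_{j+1}-z'\|_*^2+\|z_{j+1}-\tilde z_j\|_*^2-\|z_j-\tilde z_j\|_*^2.\end{aligned}$$

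The last two terms have a nonpositive sum, by Step 3 and the bound on $G$. Summing over $j$ and using convexity in $s$ and concavity in $w$, we obtain

$$\Lambda_A(s,w')-\Lambda_A(s',w)\le\tfrac1{12}\|z'-z_0\|_*^2. \tag{3.3}$$

Now take $w'=P(u+As)/\mu$, which maximizes $\Lambda_A(s,\cdot)$, and $s'=-(h+A^Tw)/(2L)$, which minimizes $\Lambda_A(\cdot,w)$. Call the left side of (3.3) $E$. Strong concavity and strong convexity give

$$\tfrac\mu2\|w'-w\|^2+L\|s-s'\|^2\le E. \tag{3.4}$$

By (2.1) and (3.4),

$$\|z'-z_0\|_*^2\le2L\|s'\|^2+2\mu\|w-w_0\|^2+2\mu\|w'-w\|^2\le4\chi+4E.$$

So (3.3) yields $E\le\chi/2$. Since $\Lambda_A(s',w)=\mu-\chi$, it follows that

$$\langle h,s\rangle+L\|s\|^2+\frac{\|P(u+As)\|^2}{2\mu}+\frac\mu2=\Lambda_A(s,w')\le\mu-\frac\chi2,$$

which implies (3.1). Finally, (3.2) follows from (3.4), $E\le\chi/2$ and $L\|s'\|^2\le\chi$. □

By A.2, every call made by the LSS algorithm has $\|A-B\|\le LN\sqrt\epsilon$, and every move preserves

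$$\|\hat c-c(x)\|\le\delta\le\epsilon/8. \tag{3.5}$$

Let a superscript $+$ denote values after a move. Whether or not $c$ is re-evaluated, the triangle inequality gives, for every scalar $\alpha$,

$$\|(\alpha,\hat c^+)\|+\delta^+\le\|(\alpha,\hat c+J(x)s)\|+\delta+\tfrac L2\|s\|^2. \tag{3.6}$$

These facts suffice for the first phase.

**Lemma 3.2** *Each move of Phase 1 decreases $\|\hat c\|+\delta$ by at least*

$$\max\Big[\frac{\epsilon^2}{400L},\ \frac{\epsilon\|s\|}{15},\ \frac L2\|s\|^2\Big].$$

*If the algorithm stops in Phase 1, then (1.3) holds.*

**Proof.** Here $\mu=\|\hat c\|>3\epsilon/8$, so Lemma 3.1 applies. By (3.1) and (3.6) with $\alpha=0$, the decrease is at least

$$\frac\chi2+\frac L2\|s\|^2\ge\frac{\epsilon^2}{400L}+\frac L2\|s\|^2\ge\frac{\epsilon\|s\|}{15}.$$

At termination, (2.1) gives $\|w-w_0\|\le1/5$ and $\|J(x)^Tw\|\le\epsilon/7$. Thus $\|J(x)^Ty\|\le\epsilon/4$. Since $y$ is the unit vector closest to $w$, we have $\|y-w_0\|\le2\|w-w_0\|$, and so

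$$\mu-\langle y,\hat c\rangle=\tfrac\mu2\|y-w_0\|^2\le4\chi\le\epsilon/50.$$

By (3.5), $\langle y,c(x)\rangle\ge\mu-\delta-\epsilon/50>\epsilon/5$ and $\|c(x)\|-\langle y,c(x)\rangle\le2\delta+\epsilon/50\le\epsilon/2$. □

The next lemma is the core of the analysis. The target decreases in proportion to $\epsilon\|s\|$, however large the multipliers are. The length of the path is therefore $O(\epsilon^{-1})$ for every $\theta$.

**Lemma 3.3** *Phase 2 is well defined. At each of its iterations,*

$$x\in\mathcal C_\epsilon,\qquad\max(\epsilon/4,\|\hat c\|)\le\mu\le\epsilon,\qquad-4\Gamma\le t\le0,\qquad f(x)-f(x_1)\le F-t/2. \tag{3.7}$$

*Each of its moves satisfies*

$$t-t^+\ge\max\Big[\frac{\omega}{8000L\sqrt\Gamma},\ \frac{\epsilon\|s\|}{1000},\ \frac L2\|s\|^2\Big]. \tag{3.8}$$

**Proof.** Initially $F=0$ and $\|\hat c\|+\delta\le\epsilon/2$, so (3.7) holds. Assume (3.7) at an iteration that does not stop.

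*Decrease of the target.* Put $\alpha=\max(a+\langle\bar g,s\rangle,0)$ and $d=\chi/2+\frac L2\|s\|^2$. Then $P(u+As)=(\alpha,\hat c+J(x)s)$, and (3.1) and (3.6) give

$$\|(\alpha,\hat c^+)\|\le\mu^+-d. \tag{3.9}$$

Hence $a^+$ is well defined. Since $\|(a^+,\hat c^+)\|=\mu^+$, we obtain

$$t-t^+=a^+-a-\langle\bar g,s\rangle\ge a^+-\alpha\ge d.$$

This proves the third bound in (3.8) and shows that $t^+\le0$. Consequently $F^+\le a^+\le\epsilon/2-\nu F^+$, so $F^+\le\epsilon/2$ and $\mu^+\ge\epsilon/2-\epsilon/32-\epsilon/8\ge\epsilon/4$.

From (3.9), $(a^+)^2-\alpha^2\ge\mu^+d\ge\epsilon\chi/8$. From (3.2), $\alpha\le\epsilon\pi+\sqrt{\epsilon\chi}$. Therefore

$$t-t^+\ge\frac{\epsilon\chi/8}{2\alpha+\sqrt{\epsilon\chi/8}}\ge\frac1{40}\min\Big[\frac\chi\pi,\sqrt{\epsilon\chi}\Big]. \tag{3.10}$$

The stopping test failed, so $200L\chi>\omega\pi$. Together with $\pi\ge\nu$ and $\epsilon\nu\ge\omega/(16\Gamma)$, this bounds the minimum in (3.10) below by $\omega/(200L\sqrt\Gamma)$. We also have $200L\chi>\epsilon^2\pi^2$ and $\chi\ge L\|s\|^2/3$, which bound the same minimum below by $\epsilon\|s\|/25$. This proves (3.8).

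*Feasibility.* For $\sigma\in[0,1]$, let $F(\sigma)=F+\sigma\langle\bar g,s\rangle$. The left side of (3.1) is convex in $s$ and equals $\mu$ at zero, so it is at most $\mu$ at $\sigma s$. With A.2 and (3.5), this gives

$$\|c(x+\sigma s)\|+\tfrac L2\sigma^2\|s\|^2\le\epsilon/2-\nu F(\sigma). \tag{3.11}$$

Note that $F(0)\ge t\ge-4\Gamma$. If $F(\sigma)\ge-8\Gamma$, then (3.11) places the whole segment $[x,x+\sigma s]$ in $\mathcal C_\epsilon$. Since $\|g(x)-\bar g\|\le\epsilon/4000$ by A.2, we then have

$$f(x+\sigma s)-f(x_1)\le F(\sigma)-\frac t2+\frac{\epsilon\sigma\|s\|}{4000}+\frac L8\sigma^2\|s\|^2. \tag{3.12}$$

Suppose that $F(\sigma)=-8\Gamma$ for some $\sigma\le1$. By (3.11), the last two terms of (3.12) total at most one. The right side is then at most $-8\Gamma+2\Gamma+1<-\Gamma$, contradicting A.3.

Thus $F^+>-8\Gamma$, so $x^+\in\mathcal C_\epsilon$, $\mu^+\le\epsilon$, and (3.12) holds at $\sigma=1$. By (3.8), its last two terms total at most $(t-t^+)/2$. Hence

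$$-\Gamma\le f(x^+)-f(x_1)\le F^+-t^+/2=a^++t^+/2\le1+t^+/2.$$

This gives $t^+\ge-4\Gamma$ and completes the induction. □

**Lemma 3.4** *If the algorithm stops in Phase 2, then (1.2) holds and $\|y\|\le24\Gamma/\epsilon$.*

**Proof.** By (2.1), the stopping test and $\omega\le\epsilon^2$,

$$\|w-w_0\|^2\le8\chi/\epsilon\le(\pi+\tfrac12)^2/25.$$

Since $\pi\le\frac{17}{16}+\|w-w_0\|$, it follows that $\|w-w_0\|\le\frac12$. Thus $\frac12\le\|w\|\le\frac32$, $\pi\le2$ and $\|y\|\le3/(2\nu)=24\Gamma/\epsilon$.

Next, $\pi(1+\|y\|)\ge\|w\|\ge\frac12$ and $\pi\ge\nu$. Interpolating between these bounds gives $1/\pi\le2(1+\|y\|)^{2\theta}\nu^{2\theta-1}$. Since $h+A^Tw=\pi(\bar g+J(x)^Ty)$, we conclude that

$$\|\bar g+J(x)^Ty\|^2\le\frac{4L\chi}{\pi^2}\le\frac{\epsilon^2+\omega/\pi}{50}\le\frac3{50}\epsilon^2(1+\|y\|)^{2\theta}.$$

Now use $\|g(x)-\bar g\|\le\epsilon/4000$ and $x\in\mathcal C_\epsilon$. □

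**Theorem 3.5** *Suppose that A.1–A.3 hold. Let $\epsilon\in(0,1]$, $\theta\in[0,\frac12]$, $N\ge1$ and $\Delta=\|c(x_0)\|+4\Gamma$. The LSS algorithm returns a pair satisfying either (1.2) with $\|y\|\le24\Gamma/\epsilon$, or (1.3). The second outcome cannot occur if $\|c(x_0)\|\le\epsilon/2$. The algorithm never evaluates $f$, and it uses at most*

$$1+\frac{8\Delta}{\epsilon}\ \text{ values of }c,\qquad1+\frac{10^3\Delta}{N\epsilon^{3/2}}\ \text{ values of }J,\qquad1+\frac{10^6L\Delta}{\epsilon^2}\ \text{ values of }g.$$

*It performs at most $\kappa\epsilon^{-3+2\theta}$ iterations and $\kappa N\epsilon^{-3+2\theta}$ products, where $\kappa$ depends only on $L$ and $\Delta$.*

**Proof.** The total decrease of $\|\hat c\|+\delta$ in Phase 1 is at most $\|c(x_0)\|$, and that of $t$ in Phase 2 is at most $4\Gamma$. By Lemmas 3.2 and 3.3, the number of moves is at most

$$400L\|c(x_0)\|\epsilon^{-2}+32000L\Gamma^{3/2}/\omega,\qquad\text{where }1/\omega\le16\Gamma\epsilon^{-3+2\theta}.$$

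The algorithm therefore stops, and Lemmas 3.2 and 3.4 describe its output. Each iteration uses at most $4\ell+2$ products.

Summing over all moves, Lemmas 3.2 and 3.3 also give

$$\sum\tfrac L2\|s\|^2\le\Delta\quad\text{and}\quad\sum\|s\|\le1000\Delta/\epsilon.$$

The first sum grows by more than $\epsilon/8$ between consecutive evaluations of $c$. The second grows by more than $N\sqrt\epsilon$ between evaluations of $J$, and by more than $\epsilon/(1000L)$ between evaluations of $g$. The three counts follow. □

All products in one iteration are taken at the same point, so a single evaluation of $J$ can replace them. For $\theta=\frac12$ this gives the $O(\epsilon^{-2})$ bound without products mentioned in Section 1. The bound on $y$ then also ensures that $\|g(x)+J(x)^Ty\|\le5\sqrt{\Gamma\epsilon}$, so the unscaled residual tends to zero with $\epsilon$.

## 4 Adding inequality constraints

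Let the constraints be $c_E(x)=0$ and $c_I(x)\ge0$. Put $c=(c_E,c_I)$ and $\mathcal Y=\{y:y_I\le0\}$. The violation is now $\|P_{\mathcal Y}c\|=\|(c_E,\min[0,c_I])\|$.

Replace $\mathbb R^m$ by $\mathcal Y$ in both cones. In the algorithm, the assumptions and the tests (1.2)–(1.3), replace $\|c\|$ and $\|\hat c\|$ by $\|P_{\mathcal Y}c\|$ and $\|P_{\mathcal Y}\hat c\|$. The error bound (3.5) is unchanged.

**Corollary 4.1** *With these replacements, Theorem 3.5 holds and $y_I\le0$. On termination in Phase 2,*

$$\sum_{i\in I:\ c_i(x)>\epsilon}|y_i|\,c_i(x)\le\epsilon^2.$$

**Proof.** Lemma 3.1 was proved for any closed convex cone. Inequalities (3.6) and (3.11) remain valid with the constraint vectors projected, because the norm of a projection onto a convex cone is convex and 1-Lipschitz. In Lemma 3.2, $\mu-\langle y,\hat c\rangle$ acquires the term $\langle w,Pu-u\rangle/\|w\|$, and by (2.1) the total is still at most $4\chi$. The other arguments are unaffected.

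At termination in Phase 2, the middle term of (2.1) gives

$$\sum_{i\in I}|y_i|\max(\hat c_i,0)\le\chi/\pi\le3\epsilon^2/200.$$

If $c_i(x)>\epsilon$, then $\hat c_i\ge\frac78c_i(x)$ by (3.5). □

## 5 Sharpness of the bounds

Fix a sufficiently large absolute constant $\kappa_0$. Call problem (1.1) *admissible* if $c(0)=0$, both $g$ and $J$ are globally $\kappa_0$-Lipschitz, and $f\ge f(0)-\kappa_0$ on $\mathcal C_\epsilon$. The dimensions are unrestricted.

A *$\theta$-method* is a deterministic algorithm which accesses the problem through values of $f$, $g$, $c$, $J$ and products, and which returns a pair satisfying (1.2) on every admissible problem. For $\theta\le\frac12$, the LSS algorithm started at the origin is one. Auxiliary notation is local to this section.

### 5.1 The scaling exponent

We use Theorem 1 of Carmon et al. (2020). For any deterministic algorithm using values and gradients, and any $\Delta_0,\epsilon_0>0$, there is a function $h$ with 1-Lipschitz gradient, $h(0)=0$ and $h\ge-\Delta_0$, on which the algorithm needs $\Omega(\Delta_0\epsilon_0^{-2})$ queries to reach $\|\nabla h\|\le\epsilon_0$.

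**Theorem 5.1** *Let $\theta\in[0,1]$. As $\epsilon\to0$, every $\theta$-method needs $\Omega(\epsilon^{-2})$ evaluations of $f$ or $g$ in the worst case. In the worst case it also needs $\Omega(\epsilon^{-3+2\theta})$ evaluations of $c$, $J$ or products. Both bounds hold for $m=1$.*

**Proof.** Let $\epsilon\le1/16$ and use variables $(x,\sigma)$ with $\sigma$ scalar. For the first claim take $f=h(x)$, $c=\sigma$ and $\Delta_0=1$. Then (1.2) forces $|y|\le1$ and $\|\nabla h(x)\|\le2\epsilon$.

For the second take $f=\sigma$, $c=h(x)-4\epsilon\sigma$ and $\Delta_0=\epsilon$, so that $f\ge-\frac12$ on $\mathcal C_\epsilon$. Condition (1.2) gives $|1-4\epsilon y|\le\epsilon(1+|y|)$, whence $|y|\ge1/(6\epsilon)\ge1$. It then gives

$$\|\nabla h(x)\|\le2\epsilon|y|^{\theta-1}\le12\epsilon^{2-\theta}.$$

The quoted theorem applies in both cases. □

### 5.2 A problem that hides its Jacobian

Fix $R\ge4$ and integers $2\le N\le R$ and $1\le S\le R^4$. Put $M=\lceil NR\rceil$ and $T=40M$. The problem has $S$ stages, each containing $M$ blocks.

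A block is a vector $\xi=(\xi_0,\dots,\xi_N)$, with input $p=\xi_0$ and output $v=\xi_N$. Define

$$e=(1,N^{-1/2},\dots,N^{-1/2},1),\qquad(K_0\xi)_l=N^{-1/2}\Big(\frac{\xi_{l-1}}{e_{l-1}}-\frac{\xi_l}{e_l}\Big)\quad(l=1,\dots,N).$$

Then $2\le\|e\|^2\le3$, $K_0e=0$ and $\|K_0\|\le2$. Telescoping and the Cauchy–Schwarz inequality give $|\xi_l/e_l-p|\le N\|K_0\xi\|$. Hence

$$\|\xi-pe\|\le2N\|K_0\xi\|\quad\text{and}\quad\|K_0^Ty\|\ge\|y\|/(2N). \tag{5.1}$$

The second inequality follows from the first, which shows that $K_0$ has rank $N$ and bounds its nonzero singular values. Let $K$ be block diagonal with $M$ copies of $K_0$.

We use the nondecreasing functions

$$H_{a,b}(r)=\int_{-\infty}^r\max\big(0,1-{\rm dist}(\sigma,[a,b])\big)\,d\sigma,$$

and set

$$\Psi=H_{1,1},\quad\Phi=H_{-1,4},\quad\beta=H_{3,\infty},\quad\eta=H_{4,R},\quad\zeta=H_{4,2T},\quad\gamma(\tau)=\Psi(\tau/T-1).$$

Thus $\Psi(r)=0$ for $r\le0$, $\Psi(r)=1$ for $r\ge2$, and $0\le\Phi\le6$. The function $\beta$ is convex, vanishes for $r\le2$, and satisfies $\beta(r)\ge r-\frac52$. Also $\eta(r)\le(r-3)_+$, where $r_+=\max(r,0)$.

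Let $W(\tau,x)$ be half the squared distance to the cone $\{\|x\|\le\tau\}$. It equals $\frac14(\|x\|-\tau)_+^2$ if $\tau\ge-\|x\|$, and $\frac12(\tau^2+\|x\|^2)$ otherwise. Hence $\nabla_xW=\lambda x$ for a scalar $\lambda\in[0,1]$, which we take to be zero on the cone, and

$$\lambda\|x\|\ge\tfrac12(\|x\|-\tau_+)_+,\qquad\partial_\tau W\le-\tfrac12(\|x\|-\tau)_+. \tag{5.2}$$

Stage $i$ has a scalar $\tau_i$, a vector $x_i$ of $M$ blocks with inputs $p_{ij}$ and outputs $v_{ij}$, and slacks $z_i\in\mathbb R^{MN}$. There is also a vector $z_0$ of idle slacks, of arbitrary length. With the conventions $v_{i0}=2$, $p_{i,M+1}=\tau_{i+1}$ and $\tau_{S+1}=0$, define

$$U_i=\sum_{j=1}^{M+1}\Psi(v_{i,j-1})\Phi(p_{ij})+\sum_{j=1}^M\eta\big(p_{ij}-\beta(v_{ij})\big),$$

$$f_0=-\Phi(\tau_1)+\sum_{i=1}^S\Big[W(\tau_i,x_i)+\tfrac12\sum_{j=1}^M(-p_{ij})_+^2-\zeta(\tau_i)-\gamma(\tau_i)U_i\Big].$$

The objective and constraints are

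$$\tilde f=f_0+\tfrac12\|z\|^2,\qquad\tilde c_i=q_i-z_i,\qquad\text{where }q_0=0\text{ and }q_i=\frac{\tau_i}RKx_i\ \ (i\ge1).$$

Denote their derivatives by $\tilde g$ and $\tilde J$. When working within one stage we drop the index $i$, write $\xi^j$ for its blocks, and put $d_j=2N\|K_0\xi^j\|$. Then

$$|p_j-v_j|\le d_j,\qquad p_j-\beta(v_j)\le d_j+\tfrac52,\qquad\text{and}\qquad\|q\|\ge20\|d\|\ \text{ if }\tau\ge T. \tag{5.3}$$

**Lemma 5.2** *The gradient $\tilde g$ is Lipschitz with an absolute constant, and $\tilde J$ is $(2/R)$-Lipschitz. Moreover $\tilde c(0)=0$, $\tilde f(0)\le0$ and $\tilde f\ge-100SM-\frac12\|\tilde c\|^2$.*

**Proof.** Each summand of $U$ has a bounded and Lipschitz gradient, with absolute constants, and each variable occurs in at most two summands. So $\nabla U$ is Lipschitz with an absolute constant, $\|\nabla U\|=O(\sqrt M)$ and $0\le U=O(MR)=O(T^2)$. Also $0\le\gamma\le1$, $|\gamma'|\le1/T$, and $\gamma'$ is $T^{-2}$-Lipschitz. Thus $\nabla(\gamma U)$ is Lipschitz with an absolute constant. The other terms have 1-Lipschitz gradients, and only neighbouring stages share a variable. The claim on $\tilde J$ follows from bilinearity and $\|K\|\le2$.

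The values at the origin are immediate. If $\gamma(\tau)>0$, then (5.3) gives

$$\sum_j\eta(p_j-\beta(v_j))\le\sum_jd_j\le\sqrt M\|q\|\le M+\tfrac12\|z_i\|^2+\tfrac12\|\tilde c_i\|^2.$$

Combining this with $\Phi\le6$ and $\zeta\le80M$ proves the lower bound. □

The main point is that no approximate critical point exists before the end of the chain, whatever the multipliers.

**Lemma 5.3** *Let $\delta_0=10^{-3}$. If a point and a vector $y$ satisfy*

$$\|\tilde c\|\le\delta_0R\quad\text{and}\quad\|\tilde g+\tilde J^Ty\|\le\delta_0(1+\|y\|/R), \tag{5.4}$$

*then $v_{SM}\ge2$.*

**Proof.** In Steps 1–3 and 5 we work within one stage. There $y$ denotes its multipliers, $b=\|\tilde c_i\|$, and $\varrho$ is the norm of its part of $\tilde g+\tilde J^Ty$. Put $\alpha=1$ in the first stage and $\alpha=\gamma(\tau_{i-1})\Psi(v_{i-1,M})$ in the others. With $h=\frac12\sum_j(-p_j)_+^2-\gamma U$, the partial gradients of $\tilde f$ are

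$$G_\tau=\partial_\tau W-\alpha\Phi'(\tau)-\zeta'(\tau)-\gamma'(\tau)U,\qquad G_x=\lambda x+\nabla_xh.$$

The three components of the residual are $G_\tau+\langle y,Kx\rangle/R$, $G_x+\tau K^Ty/R$ and $z-y$. In particular,

$$\|q-y\|\le b+\varrho. \tag{5.5}$$

*Step 1: if $\tau\ge T$, then $\|y\|\le b+\varrho$.* Let $\eta_j'=\eta'(p_j-\beta(v_j))$ and

$$n_j=-\langle e,\nabla_{\xi^j}h\rangle=(-p_j)_++\gamma\big[\Psi(v_{j-1})\Phi'(p_j)+\eta_j'(1-\beta'(v_j))+\Psi'(v_j)\Phi(p_{j+1})\big]. \tag{5.6}$$

All terms here are nonnegative, and $n_j=0$ if $p_j>5+d_j$. The only parts of $\nabla_{\xi^j}h$ that cancel in (5.6) are two entries $\pm\gamma\eta_j'\beta'(v_j)$. By (5.3) they vanish unless $d_j>\frac12$. Hence $\|\nabla_{\xi^j}h\|\le n_j+3d_j$.

Let $r_j$ be the residual in block $j$. Since $K_0e=0$, we have $\langle e,r_j\rangle=\lambda\langle e,\xi^j\rangle-n_j$. With (5.1), this gives

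$$\|n\|\le2(\lambda\|x\|+\varrho)\quad\text{and}\quad\big|\lambda\|e\|^2p_j-n_j\big|\le\|e\|(\|r_j\|+\lambda d_j). \tag{5.7}$$

If $p_j<0$ or $p_j>5+d_j$, there is no cancellation in the last absolute value. So in all cases $\lambda|p_j|\le\|r_j\|+\lambda(5+d_j)$. Using $\|x\|\le\sqrt3\|p\|+\|d\|$, we find

$$\lambda\|x\|\le2\varrho+\lambda(9\sqrt M+3\|d\|).$$

If $\lambda>0$, then $\|x\|>T\ge18\sqrt M$. Therefore

$$\lambda\|x\|\le4\varrho+6\lambda\|d\|. \tag{5.8}$$

It follows that $\|G_x\|\le\lambda\|x\|+\|n\|+3\|d\|\le14\varrho+21\|d\|$. By (5.1), (5.3) and (5.5),

$$20\|y\|\le\frac\tau R\|K^Ty\|\le15\varrho+\frac{21}{20}(\|y\|+b+\varrho),$$

which proves the claim.

*Step 2: if $\tau<T$, then $\|y\|\le b+3\varrho+\sqrt{\varrho\tau_+}$.* Here $\gamma=0$, so $\langle x,G_x\rangle\ge\lambda\|x\|^2$. Taking the inner product of the $x$-residual with $x$ and using (5.2) gives

$$\langle y,q\rangle\le\|x\|\big(\varrho-\tfrac12(\|x\|-\tau_+)_+\big)\le\varrho(\tau_++2\varrho).$$

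By (5.5), $\|y\|^2\le\varrho(\tau_++2\varrho)+\|y\|(b+\varrho)$, and the claim follows.

*Step 3: $\varrho\ge\frac16$ if $4\le\tau\le2T$, and also if $1\le\tau\le4$ and $\alpha\ge\frac12$.* We have $r\Psi'(r)\le1$, $r\Phi'(r)\le5$, $r\beta'(r)\ge\beta(r)$ and $r\eta'(r)\le\eta(r)+4$. Hence $\langle x,\nabla_xU\rangle\le U+15M$.

On $[0,2T]$ we also have $\tau\gamma'\ge\gamma$ and $\gamma\le\frac12$, with $\gamma=0$ below $T$. Thus $\tau\gamma'U-\gamma\langle x,\nabla_xU\rangle$ is zero for $\tau\le T$, and is at least $-\tau/2$ for $T\le\tau\le2T$.

The derivative of $q$ in the direction $(-\tau,x)$ vanishes. Testing the residual in this direction gives, in both cases of the claim,

$$\varrho(\tau+\|x\|)\ge\langle x,G_x\rangle-\tau G_\tau\ge\tfrac12(\|x\|+\tau)(\|x\|-\tau)_++\tfrac\tau2.$$

If $\|x\|\le2\tau$, the last term gives $\varrho\ge\frac16$. Otherwise the preceding term gives $\varrho\ge\frac12$.

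*Step 4: the total residual $\rho$ is at most $4\delta_0$.* We claim that each stage satisfies

$$\|y_i\|\le b_i+25R\varrho_i+1/R.$$

For $\tau\ge T$, use Step 1. For $\tau<4$, use Step 2 and $2\sqrt\varrho\le R\varrho+1/R$. For $4\le\tau<T$, use Steps 2 and 3 with $T\le80R^2$, which give $\sqrt{\varrho\tau}\le\varrho\sqrt{6T}\le22R\varrho$. The idle multipliers satisfy $\|y_0\|\le b_0+\varrho_0$, by (5.5) with $q_0=0$.

Since $S\le R^4$, the whole multiplier has norm at most $\delta_0R+25R\rho+R$. Then (5.4) gives $\rho\le\delta_0(3+25\rho)$, and so $\rho\le4\delta_0$.

*Step 5: if $\alpha\ge\frac12$, then $\tau>2T$ and all $v_j\ge2$.* Suppose that $\tau\le1$. Steps 2 and 4 give $\|y\|\le R/8$, so $|\langle y,Kx\rangle|/R\le\|x\|/4$. On the other hand, (5.2) gives

$$G_\tau\le-\tfrac12(\|x\|-\tau)_+-\tfrac12\Phi'(\tau)\le-\tfrac12\max(1,\|x\|).$$

Thus $\varrho\ge\frac14$, contradicting Step 4. Step 3 excludes $1\le\tau\le2T$. Hence $\tau>2T$ and $\gamma\ge\frac12$.

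Step 1, (5.3) and (5.5) now give $\|d\|\le(b+\varrho)/10\le R/10$. Since $\|x\|>40R$ whenever $\lambda>0$, (5.8) yields $\lambda\|x\|\le5\varrho$. By (5.7), $\|n\|\le12\varrho<\frac12$.

Suppose that $j$ is the first index with $v_j<2$. Then $\Psi(v_{j-1})=1$, $\beta(v_j)=\beta'(v_j)=0$ and $p_j<2+R/10\le R$. So (5.6) gives

$$n_j\ge(-p_j)_++\tfrac12\big(\Phi'(p_j)+\eta'(p_j)\big)\ge\tfrac12,$$

a contradiction.

The conclusion of Step 5 gives $\alpha\ge\frac12$ in the next stage. Induction over the stages completes the proof. □

### 5.3 The trade-off between Jacobians and products

**Theorem 5.4** *Let $\epsilon\le1/16$ and let $N\ge2$ be an integer. Consider either of the cases*

*(i) $\theta\in[0,1]$, $N\le\epsilon^{-1/2}$ and $r=2$;*

*(ii) $\theta=0$, $N\le\epsilon^{-3/2}$ and $r=3$.*

*For every $\theta$-method there is an admissible problem on which it uses more than $\frac13\epsilon^{-3/2}/N$ Jacobians, or more than $\frac23N\epsilon^{-r}$ evaluations of the other kinds.*

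**Proof.** Take $S=\lceil\epsilon^{-3/2}/N\rceil$ and write $X$ for the variables of Section 5.2.

*Scaling.* In case (i), let $R=\epsilon^{-1/2}$, $a=\epsilon/\delta_0$ and

$$f(X)=a^2\tilde f(X/a),\qquad c(X)=a^2R\,\tilde c(X/a).$$

Here $SM\le4R^4$, $a^2R^4=\delta_0^{-2}$, and $\|c\|\le\epsilon$ implies $\|\tilde c\|\le\delta_0R$. By Lemma 5.2 the problem is admissible. Condition (1.2) implies (5.4) at $X/a$ with multiplier $Ry$.

In case (ii), let $R=\epsilon^{-3/2}$ and $a=2\epsilon^2/\delta_0$. Add a scalar variable $\sigma$ and take

$$f=\sigma,\qquad c=\Big(a^2\big[\tilde f(X/a)-\tilde f(0)\big]-\epsilon\sigma,\ \ a^2R\,\tilde c(X/a)\Big).$$

Now $SM\le4R^2$ and $a^2R^2=4\epsilon/\delta_0^2$. Again $\|c\|\le\epsilon$ implies $\|\tilde c\|\le\delta_0R$, and Lemma 5.2 bounds $\sigma$ below on $\mathcal C_\epsilon$ by an absolute constant. So the problem is admissible. If (1.2) holds with multipliers $(y',y'')$, its $\sigma$-component gives $y'\ge1/(2\epsilon)$. Its other components then give (5.4) with multiplier $Ry''/y'$.

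*The chain.* Order the variables $(\tau,x)$ and the components of $q_1,\dots,q_S$ in a single list, stage by stage. A stage starts with $\tau_i$. Each block then contributes $\xi_0$, its first constraint, $\xi_1$, its second constraint, and so on up to $\xi_N$. A stage occupies $\ell=1+M(2N+1)\ge2N^2R$ positions, and the last position of the list is $v_{SM}$.

Suppose that a point, a direction $s$ and a multiplier $y$ all vanish beyond position $k$. Then $\nabla f_0$ vanishes beyond position $k+1$. Indeed $\nabla_xW=\lambda x$, $\nabla W(0)=0$, and each of $\Psi,\Psi',\beta,\beta',\eta',\zeta',\gamma,\gamma'$ vanishes at zero. The vectors $q$, $q's$ and $q'^Ty$ also vanish beyond position $k+1$, because $K_0$ is bidiagonal. Finally, the Jacobian $q'$ is zero on every stage that starts after position $k$, because $q$ is bilinear.

*The adversary.* Replace $\tilde f$ and $\tilde c$ by

$$f_0(Q^TX')+\tfrac12\|Z\|^2\quad\text{and}\quad Vq(Q^TX')-Z,$$

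where $Q$ and $V$ have orthonormal columns, indexed by the variable positions and the constraint positions respectively. Up to orthogonal changes of coordinates, this is the problem of Section 5.2 with idle slacks and unused variables. Lemmas 5.2 and 5.3 still apply.

We choose the columns while the method runs. Columns up to a position $k$, initially zero, are fixed. Every later column will be chosen orthogonal to the columns already fixed and to all $X'$-parts of points and directions (for $Q$), or all multipliers (for $V$), submitted so far.

To answer a request for a Jacobian, increase $k$ by $\ell$. To answer any other request, increase $k$ by one. By the chain property, each answer depends only on the columns then fixed, so it remains correct for the final problem. Sufficiently large finite dimensions allow all these choices.

If the method exceeds $S/3$ Jacobians or $S\ell/3$ other requests, complete $Q$ and $V$ subject to the orthogonality conditions. The theorem then holds, because $S\ge\epsilon^{-3/2}/N$ and $S\ell\ge2N\epsilon^{-r}$.

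Otherwise the method stops with $k\le2S\ell/3$. Choose the remaining columns of $Q$ orthogonal to its output as well. Then $v_{SM}=0$ at the output, so (1.2) fails by Lemma 5.3. This is impossible for a $\theta$-method. □

In particular, let $\theta\in[\frac12,1]$. A $\theta$-method that uses $O(\epsilon^{-2})$ evaluations in total needs $\Omega(\epsilon^{-3/2})$ Jacobians. So does a $0$-method that uses $O(\epsilon^{-3})$ evaluations in total.

## 6 Conclusions

Under A.1–A.3, with known constants and without constraint qualifications, the $O(\epsilon^{-2})$ bound for constrained problems holds when the residual is scaled by only the square root of the size of the multipliers. No smaller power is possible for deterministic methods in unrestricted dimension. The unscaled test costs an extra factor $\epsilon^{-1}$, but this factor can be confined to Jacobian-vector products. In both cases $O(\epsilon^{-3/2})$ Jacobians suffice, and a deterministic method can lower this order only by raising that of the other evaluations.

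Several questions remain open. We have not shown that $O(\epsilon^{-1})$ constraint values are necessary, nor determined the best trade-off for $0<\theta<\frac12$. Our lower bounds do not cover randomized methods. The constants in Theorem 3.5 are large, and their dependence on $L$ and $\Gamma$ has not been optimized. It would be useful to know whether these two parameters can be estimated adaptively without increasing any of the counts.
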